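\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vt}{\widetilde{V}_\delta}

\title{Worst-Case Markov Models in Risk-Averse Control\\ of Degenerate Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a finite-horizon control problem for a diffusion, with the cost evaluated by a coherent $g$-evaluation, is a risk-neutral problem for another diffusion. The coefficients are bounded, the data are Lipschitz in the state and the control and $1/2$-H\"older in time, and the diffusion matrix may be controlled and degenerate. We construct a change of drift, Borel in the time, the state, and the control value, for which the risk-neutral problem has the same value function, the same optimal controls, and the same minimizing sequences. Girsanov kernels with Lipschitz constant $L$ reproduce the value function up to $O(1/L)$, and this order is sharp for every nonlinear time-independent driver. Among the risk measures given by a fixed compact convex set of drifts and covariances of the noise, $g$-evaluations are, up to an affine transformation of the noise, the only ones for which Lipschitz models recover the value of every such problem. The main tool is an exponential mollification. It also shows that, almost everywhere along each controlled trajectory, the value function is differentiable in the directions of the noise.
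\end{abstract}

\section{Introduction}

A coherent measure of risk, in the sense of Artzner \emph{et al.} \cite{ADEH}, evaluates a cost by its largest expectation over a family of probability models. For control in discrete time, this idea was developed by Iyengar \cite{Iy}, Nilim and El Ghaoui \cite{NE}, and Ruszczy\'nski \cite{Ru}. In a finite problem of this kind, one can select the least favorable transition law for every time, state, and action. The result is a single Markov model in which a risk-neutral controller has the risk-averse optimal value.

In continuous time, the corresponding risk measures are the $g$-evaluations of Peng \cite{Pe04}, whose dual representation is discussed by Barrieu and El Karoui \cite{BE}. Ruszczy\'nski and Yao \cite{RY} used coherent $g$-evaluations as objectives for diffusions with a controlled and possibly degenerate diffusion matrix $\sigma$, and studied piecewise-constant controls. We ask whether their problem also has a single worst-case Markov model. If the value function $V$ is smooth, it suffices to add $\sigma\gamma$ to the drift, where $\gamma$ is a subgradient of $g$ at $\sigma^\top DV$. In general, however, $V$ is only Lipschitz in the state, and the controller may keep the state in the set where $DV$ does not exist. This set cannot be discarded as negligible, because different controls may have mutually singular state distributions.

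The question concerns a game against nature, and several related results are known. For an uncontrolled nondegenerate diffusion matrix, saddle points were obtained by Bismut \cite{Bi} and by Hamad\`ene and Lepeltier \cite{HL}. For degenerate games, Fleming and Hern\'andez-Hern\'andez \cite{FH} and S\^irbu \cite{Si} constructed nearly optimal strategies which read the state on a time grid. These are not exactly optimal, and they depend on a past state. Bouchard and Nutz \cite{BN} derived nearly optimal feedbacks in target games from smooth supersolutions, under a concavity condition whose counterpart fails for our equation. In deterministic games, continuous feedbacks need not even approach the value \cite{KS}. Lipschitz policies of the controller, rather than of nature, are considered in \cite{Lip} for another class of risk measures.

As for the meaning of $\sigma^\top DV$, Fuhrman and Tessitore \cite{FT} and Zhang \cite{Zh} related it to the martingale integrand of a backward equation driven by one degenerate diffusion. The second order backward equations of Soner, Touzi, and Zhang \cite{STZ} provide an integrand common to a family of singular laws, but as a functional of the path. We need one function of the current time, state, and control value which serves all controls.

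Our standing conditions are Assumptions \ref{a:g} and \ref{a:data}: a coherent driver, bounded coefficients, and data that are Lipschitz in the state and the control and $1/2$-H\"older in time. No nondegeneracy is required. We prove three results, which to our knowledge are new.
\begin{itemize}
\item A Borel worst-case Markov model exists. Its risk-neutral problem has the same value function, optimal controls, and minimizing sequences as the risk-averse problem (Theorem \ref{t:exact}). It is given by the classical formula, because the derivative of $V$ in the directions of the noise exists almost everywhere along each controlled trajectory (Theorem \ref{t:chain}).
\item One model with Lipschitz constant $L$ reproduces $V$ up to $O(1/L)$, uniformly in the initial time and state (Theorem \ref{t:lip}). For each nonlinear time-independent driver, there is a problem in which this order cannot be improved (Proposition \ref{p:sharp}).
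\item Let the drift and the covariance of the noise range over a fixed compact convex set. Lipschitz Markov models recover the value of every problem if and only if this set describes a $g$-evaluation, up to an affine transformation of the noise (Theorem \ref{t:char}).
\end{itemize}

As in Krylov \cite{Kr} and in \cite{RY}, we perturb the value function and then mollify it. The perturbation is a sup-convolution, as in Jensen, Lions, and Souganidis \cite{JLS} and Ishii \cite{Is}. Linear mollification meets an obstacle: since $g$ is convex, Jensen's inequality points the wrong way.\footnote{In \cite[Lemma 5.2]{RY} this defect is estimated by \cite[Corollary 2.10]{RY}, which states that a Girsanov density over an interval of length $\Delta$ is within $O(\Delta)$ of $1$ in $\mathrm{L}^2$. For a constant kernel $\lambda\ne0$ the distance is $(e^{|\lambda|^2\Delta}-1)^{1/2}$, which is of order $\Delta^{1/2}$. We therefore use neither that lemma nor the error bound derived from it.} We mollify an exponential of the function instead. This creates a variance term which absorbs the defect, and what remains of that term yields the differentiability of $V$. Exponential changes of variables are classical in control \cite[Ch.~VI]{FS}; Grand-Cl\'ement and Petrik \cite{GP} used one to obtain convex formulations of robust Markov decision problems.

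In \S\ref{s:found} and \S\ref{s:problem} we collect known facts and define Markov models. The perturbation is constructed in \S\ref{s:pert} and the mollification in \S\ref{s:moll}. In \S\ref{s:exact} we obtain the worst-case model. Lipschitz models are the subject of \S\ref{s:lip}.

\section{Foundations}\label{s:found}

\subsection{Coherent $g$-Evaluations}

Let $W$ be a $d$-dimensional Brownian motion and $T<\infty$. For an initial time $t$, processes on $[t,T]$ are progressively measurable with respect to the augmented filtration of $(W_s-W_t)_{s\ge t}$. Our conventions are as follows.
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or a matrix, and $\|Z\|^2=\Eb\int_t^T|Z_s|^2\dd s$ for a process $Z$.
\item $Dw$ and $D^2w$ are the gradient and the Hessian in the state variable. The class $\mathcal{C}^{1,2}_{\rm b}$ consists of functions with bounded continuous $\partial_tw$, $Dw$, and $D^2w$.
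\item $N$ denotes constants which depend only on $T$, the dimensions $n$ and $d$, and the constant $K\ge1$ of our assumptions. Their values may change from line to line.
\end{itemize}

\begin{assumption}\label{a:g}
The driver $g:[0,T]\times\Rb^d\to\Rb$ is convex and positively homogeneous in its second argument, and
\[
|g(t,z)|\le K|z|,\qquad |g(t,z)-g(s,z)|\le K|z|\,|t-s|^{1/2}.
\]
\end{assumption}

The sets $A_t=\partial g(t,0)$ are compact, convex, contained in the ball of radius $K$, and continuous in $t$ in the Hausdorff metric. We have $g(t,z)=\max_{\lambda\in A_t}\lambda\cdot z$, and the maximizers form the subdifferential $\partial g(t,z)$. Let $\Pi_t$ be the projection on $A_t$. The point $\Pi_t(z/\eps)$ maximizes $\lambda\cdot z-\eps|\lambda|^2/2$ over $A_t$, and therefore
\begin{equation}\label{proj}
\Pi_t(z/\eps)\cdot z\ge g(t,z)-\eps K^2/2,\qquad \eps>0.
\end{equation}
As $\eps\downarrow0$, this point tends to the element of least norm of $\partial g(t,z)$, which is thus a Borel function of $(t,z)$.

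For a square integrable $\xi$ known at time $r\in[t,T]$, the \emph{$g$-evaluation} is $\rho^g_{t,r}[\xi]=Y_t$, where $(Y,Z)$ solves the backward equation
\[
-\mathrm{d}Y_s=g(s,Z_s)\dd s-Z_s\cdot\mathrm{d}W_s,\qquad Y_r=\xi .
\]
Let $\Lambda$ be the set of processes with $\lambda_s\in A_s$. For $\lambda\in\Lambda$, let $\Eb^\lambda$ be the expectation under the measure $\Pb^\lambda$ with density
\[
\varGamma^\lambda=\exp\Big(\int_t^T\lambda_s\cdot\mathrm{d}W_s-\frac12\int_t^T|\lambda_s|^2\dd s\Big).
\]

\begin{theorem}[{\cite{BE}; see \cite[Theorem 2.9]{RY}}]\label{t:dual}
Under Assumption \ref{a:g}, $\rho^g_{t,r}[\xi]=\sup_{\lambda\in\Lambda}\Eb^\lambda[\xi]$.
\end{theorem}

Since the kernels are bounded by $K$,
\begin{equation}\label{mom}
\Eb\big[(\varGamma^\lambda)^p\big]\le\exp\big(\tfrac12|p^2-p|K^2(T-t)\big),\qquad p\in\Rb,\quad\lambda\in\Lambda .
\end{equation}
In particular, $\rho^g_{t,r}$ is Lipschitz on $\mathrm{L}^2$ with a constant $N$.

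\subsection{Semiconvex Functions}

A function is \emph{locally semiconvex} if, near each point, it becomes convex after a quadratic is added. Such a function $v$ is locally Lipschitz. The function $e^v$ is also locally semiconvex, because $e^v=\sup_{k>0}(kv+k-k\log k)$ and locally only bounded $k$ matter. We use Alexandrov's theorem in the following form \cite[Ch.~6]{EG}.

\begin{theorem}\label{t:alex}
A locally semiconvex function has a second order Taylor expansion at almost every point. The Hessian in this expansion is locally integrable, and the distributional Hessian exceeds it by a positive semidefinite matrix-valued measure.
\end{theorem}

\section{The Risk-Averse Control Problem}\label{s:problem}

\subsection{Problem Formulation and Markov Models}

A control is a process $u$ with values in a nonempty compact set $U\subset\Rb^m$. The state in $\Rb^n$ and the total cost are given by
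\begin{gather*}
\mathrm{d}X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W_s,\qquad X_t=x,\\
\xi=\int_t^Tc(s,X_s,u_s)\dd s+\varPsi(X_T).
\end{gather*}

\begin{assumption}\label{a:data}
The function $\varPsi$ is $K$-Lipschitz. Each $\mu\in\{b,\sigma,c\}$ satisfies $|\mu|\le K$ and
\[
|\mu(t,x,\alpha)-\mu(s,y,\alpha')|\le K\big(|t-s|^{1/2}+|x-y|+|\alpha-\alpha'|\big).
\]
\end{assumption}

Assumptions \ref{a:g} and \ref{a:data} are in force from now on. The risk of a control and the optimal value function are
\[
J(t,x;u)=\rho^g_{t,T}[\xi],\qquad V(t,x)=\inf_uJ(t,x;u).
\]

The infimum over $u$ cannot in general be exchanged with the supremum in Theorem \ref{t:dual}. For example, let $n=d=1$, $U=\{-1,1\}$, $b=c=0$, $\sigma=\alpha$, $\varPsi(x)=x$, and $g(z)=|z|$. Then $V(0,0)=T$, while under any fixed $\Pb^\lambda$ one of the two constant controls has a nonpositive expected cost. As in discrete time, a model must be allowed to assign its own transition law to each state and action.

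\begin{definition}
A \emph{Markov model} is a Borel function $\gamma$ on $[0,T]\times\Rb^n\times U$ with $\gamma(t,x,\alpha)\in A_t$. It is \emph{$L$-Lipschitz} if it is continuous and
\[
|\gamma(t,x,\alpha)-\gamma(t,y,\alpha')|\le L\big(|x-y|+|\alpha-\alpha'|\big).
\]
Its expected cost and its value function are
\[
J_\gamma(t,x;u)=\Eb^\lambda[\xi]\quad\text{with }\lambda_s=\gamma(s,X_s,u_s),\qquad V_\gamma(t,x)=\inf_uJ_\gamma(t,x;u).
\]
We call $\gamma$ a \emph{worst-case model} if $V_\gamma=V$ on $[0,T]\times\Rb^n$.
\end{definition}

By Girsanov's theorem, $J_\gamma$ is the risk-neutral objective for the controlled diffusion
\begin{equation}\label{model}
\mathrm{d}X_s=[b+\sigma\gamma](s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W^\lambda_s,
\end{equation}
where $W^\lambda$ is a Brownian motion under $\Pb^\lambda$. Theorem \ref{t:dual} gives $J_\gamma\le J$ and $V_\gamma\le V$.

\subsection{Dynamic Programming and the Hamilton--Jacobi--Bellman Equation}

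We extend $b,\sigma,c,g$ to $t\in[-2,0]$ by their values at $t=0$, so that $V$ is defined on $[-2,T]\times\Rb^n$. With $b,\sigma,c$ evaluated at $(t,x,\alpha)$, put
\begin{align*}
\Lb^\alpha w&=\partial_tw+b\cdot Dw+\tfrac12\tr(\sigma\sigma^\top D^2w),\\
H^\alpha(t,x;q,p,P)&=c+q+b\cdot p+\tfrac12\tr(\sigma\sigma^\top P)+g(t,\sigma^\top p).
\end{align*}
The next theorem is the one-player case of the results of Buckdahn and Li \cite{BL}; see also \cite[Theorems 3.3 and 3.4]{RY}.

\begin{theorem}\label{t:hjb}
For $t\le r\le T$,
\[
V(t,x)=\inf_u\rho^g_{t,r}\Big[\int_t^rc(s,X_s,u_s)\dd s+V(r,X_r)\Big].
\]
The function $V$ is the unique continuous viscosity solution of linear growth of
\[
\min_{\alpha\in U}H^\alpha(t,x;\partial_tV,DV,D^2V)=0,\qquad V(T,\cdot)=\varPsi .
\]
In particular, if $-2<t<T$ and
\[
V(t+h,x+\eta)\le V(t,x)+qh+p\cdot\eta+\tfrac12\eta^\top P\eta+o(|h|+|\eta|^2),
\]
then $H^\alpha(t,x;q,p,P)\ge0$ for all $\alpha\in U$.
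\end{theorem}

The map $x\mapsto\xi\in\mathrm{L}^2$ is Lipschitz, uniformly in $u$, and hence $V$ is Lipschitz in $x$. The dynamic programming equation and the bound $\Eb|X_r-x|^2\le N(r-t)$ then give a constant $M\ge1$, depending only on $(K,n,d,T)$, such that
\begin{equation}\label{reg}
|V(t,x)-V(s,y)|\le M\big(|t-s|^{1/2}+|x-y|\big).
\end{equation}

\section{The Perturbed Value Function}\label{s:pert}

Set $\ell=4M$ and $\eps_0=1/(2\ell)$. We use two scales, $0<\delta\le\eps\le\eps_0$, and the cylinders
\[
Q_\eps(t,x)=(t-\eps^2,t)\times\{y:|y-x|<\eps\},\qquad (t,x)\in[0,T]\times\Rb^n .
\]
Writing $s_\delta=s-2\ell^2\delta^2$, we define
\begin{equation}\label{supconv}
\Vt(s,y)=\max_{(s',y')\in[-2,T]\times\Rb^n}\Big\{V(s',y')-\frac{|y-y'|^2}{2\delta}-\frac{(s_\delta-s')^2}{2\delta^3}\Big\}.
\end{equation}
This function becomes convex on $\Rb^{1+n}$ when $|y|^2/(2\delta)+s^2/(2\delta^3)$ is added. The substitution $y'=y+\zeta$ shows that it is $M$-Lipschitz in $y$. The next lemma states that its derivatives satisfy an approximate Bellman inequality in which the coefficients are frozen at a nearby point.

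\begin{lemma}\label{l:pert}
We have $|\Vt-V|\le N\delta$ on $[-1,T]\times\Rb^n$. For all $(t,x,\alpha)\in[0,T]\times\Rb^n\times U$ and almost all $(s,y)\in Q_\eps(t,x)$,
\begin{equation}\label{frozen}
H^\alpha\big(t,x;\partial_t\Vt(s,y),D\Vt(s,y),D^2\Vt(s,y)\big)\ge-N\eps^2/\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $s\in[-1,T]$, and let $(\hat s,\hat y)$ be a maximizer in \eqref{supconv}. Put $r_1=|y-\hat y|/\delta$ and $r_2=|s_\delta-\hat s|^{1/2}/\delta$. Comparison with the point $(s_\delta,y)$ and \eqref{reg} give $r_1^2+r_2^4\le2M(r_1+r_2)$, so that $\max(r_1,r_2)\le\ell$. Thus
\begin{equation}\label{near}
|y-\hat y|\le\ell\delta,\qquad s-3\ell^2\delta^2\le\hat s\le s-\ell^2\delta^2 ,
\end{equation}
and in particular $-2<\hat s<T$. The first assertion follows from $V(s_\delta,y)\le\Vt(s,y)\le V(\hat s,\hat y)$.

Suppose now that $\Vt$ has a second order expansion at $(s,y)\in Q_\eps(t,x)$. Denote the three derivatives in \eqref{frozen} by $q,p,P$. The function $\Vt(s,\cdot)+|\cdot-\hat y|^2/(2\delta)$ has a minimum at $y$, whence $p=(\hat y-y)/\delta$ and $P\ge-I/\delta$. Using $(\hat s+h,\hat y+\eta)$ as a competitor in the definition of $\Vt(s+h,y+\eta')$, we obtain
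\begin{equation}\label{jet}
V(\hat s+h,\hat y+\eta)-V(\hat s,\hat y)\le qh+p\cdot\eta+\frac12\Big(\eta'^\top P\eta'+\frac{|\eta'-\eta|^2}{\delta}\Big)+o(|h|+|\eta'|^2).
\end{equation}
For $\kappa>0$, define a symmetric matrix $P_\kappa$ by
\begin{equation}\label{Pk}
\eta^\top P_\kappa\eta=\min_{\eta'}\Big\{\eta'^\top P\eta'+\frac{|\eta'-\eta|^2}{\delta}+\kappa|\eta'|^2\Big\}.
\end{equation}
The expression in braces is strictly convex in $\eta'$, and its minimizer is linear in $\eta$. We substitute this minimizer into \eqref{jet}. Theorem \ref{t:hjb} yields $H^\alpha(\hat s,\hat y;q,p,P_\kappa)\ge0$.

Let $\hat\sigma=\sigma(\hat s,\hat y,\alpha)$ and $\sigma=\sigma(t,x,\alpha)$. In \eqref{Pk}, take a column of $\hat\sigma$ for $\eta$ and the corresponding column of $\sigma$ for $\eta'$. Summation over the columns gives
\[
\tr(\hat\sigma\hat\sigma^\top P_\kappa)\le\tr(\sigma\sigma^\top P)+|\sigma-\hat\sigma|^2/\delta+\kappa K^2 .
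\]
By \eqref{near}, $|t-\hat s|^{1/2}+|x-\hat y|\le N\eps$, and so $|\sigma-\hat\sigma|\le N\eps$. Since $|p|\le M$, the other terms of $H^\alpha$ change by at most $N\eps\le N\eps^2/\delta$ when $(\hat s,\hat y)$ is replaced by $(t,x)$. Letting $\kappa\downarrow0$ proves \eqref{frozen}.
\end{proof}

\section{Exponential Mollification of the Value Function}\label{s:moll}

Fix a smooth probability density $\varphi$ on $\Rb^n$ which has compact support in the open unit ball and is positive on $\{|\zeta|\le1/2\}$. For $(t,x)\in[0,T]\times\Rb^n$, define
\[
\widehat V_{\delta,\eps}(t,x)=\eps\log\bigg(\eps^{-n-2}\int_{Q_\eps(t,x)}e^{\Vt(s,y)/\eps}\,\varphi\Big(\frac{y-x}{\eps}\Big)\dd s\dd y\bigg).
\]
We abbreviate $w=\widehat V_{\delta,\eps}$. The function
\[
k(t,x;s,y)=\eps^{-n-2}\,e^{(\Vt(s,y)-w(t,x))/\eps}\,\varphi\Big(\frac{y-x}{\eps}\Big)
\]
is a probability density in $(s,y)\in Q_\eps(t,x)$, and $\langle\,\cdot\,\rangle$ denotes the mean with respect to it. For fixed $(t,x,\alpha)$, put $z(s,y)=\sigma(t,x,\alpha)^\top D\Vt(s,y)$ and
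\[
\gamma_{\delta,\eps}(t,x,\alpha)=\big\langle\Pi_t(z/\eps)\big\rangle,\qquad
S_{\delta,\eps}(t,x,\alpha)=\big\langle|z-\langle z\rangle|^2\big\rangle .
\]

\begin{lemma}\label{l:moll}
The function $w$ belongs to $\mathcal{C}^{1,2}_{\rm b}$, and $|w-V|\le N\eps$. The exponential factor in $k$ lies between $1/N$ and $N$. Moreover, $\partial_tw=\langle\partial_t\Vt\rangle$, $Dw=\langle D\Vt\rangle$, and
\begin{equation}\label{hess}
D^2w\ge\langle D^2\Vt\rangle+\frac1\eps\big\langle(D\Vt-Dw)(D\Vt-Dw)^\top\big\rangle .
\end{equation}
The function $\gamma_{\delta,\eps}$ is an $(N/\eps)$-Lipschitz Markov model.
\end{lemma}

\begin{proof}
By Lemma \ref{l:pert} and \eqref{reg}, $|\Vt-V(t,x)|\le N\eps$ on $Q_\eps(t,x)$. This gives the bounds on $w-V$ and on the exponential factor. We may differentiate the integral defining $e^{w/\eps}$ with respect to $x$ through $\varphi$, and with respect to $t$ through the limits of integration. Hence $w\in\mathcal{C}^{1,2}_{\rm b}$.

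The function $e^{w/\eps}$ is also the convolution of $f=e^{\Vt/\eps}$ with a nonnegative kernel. Since $f$ is locally Lipschitz, first derivatives can be moved onto $f$, which gives the formulas for $\partial_tw$ and $Dw$. By Theorem \ref{t:alex}, applied at each fixed time, the distributional Hessian of $f$ dominates $f\,(\eps^{-1}D^2\Vt+\eps^{-2}D\Vt D\Vt^\top)$. After convolution and division by $e^{w/\eps}$, we get
\[
\eps^{-1}D^2w+\eps^{-2}DwDw^\top\ge\big\langle\eps^{-1}D^2\Vt+\eps^{-2}D\Vt D\Vt^\top\big\rangle,
\]
which is \eqref{hess}.

By convexity, $\gamma_{\delta,\eps}\in A_t$. For fixed $(s,y)$, the vector $\Pi_t(z(s,y)/\eps)$ is bounded by $K$, continuous in $(t,x,\alpha)$, and $(N/\eps)$-Lipschitz in $(x,\alpha)$. Since $|Dw|\le M$, we also have $\int|D_xk|\dd s\dd y\le N/\eps$. The last assertion follows.
\end{proof}

The covariance term in \eqref{hess} compensates for the convexity of $g$, because both act only through the vector $z$.

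\begin{lemma}\label{l:key}
On $[0,T]\times\Rb^n\times U$ we have
\begin{equation}\label{key}
c+\Lb^\alpha w+\gamma_{\delta,\eps}\cdot\sigma^\top Dw\ge\frac{S_{\delta,\eps}}{4\eps}-\frac{N\eps^2}{\delta}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscripts of $S$ and $\gamma$. The coefficients in \eqref{frozen} do not depend on $(s,y)$. Taking the mean of \eqref{frozen} and using Lemma \ref{l:moll}, we obtain
\[
c+\Lb^\alpha w+\langle g(t,z)\rangle\ge\frac{S}{2\eps}-\frac{N\eps^2}{\delta}.
\]
As $\sigma^\top Dw=\langle z\rangle$, inequality \eqref{proj} gives
\[
\gamma\cdot\sigma^\top Dw=\big\langle\Pi_t(z/\eps)\cdot z\big\rangle-\big\langle\Pi_t(z/\eps)\cdot(z-\langle z\rangle)\big\rangle\ge\langle g(t,z)\rangle-\frac{\eps K^2}{2}-K\sqrt S .
\]
It remains to use $K\sqrt S\le S/(4\eps)+\eps K^2$ and $\eps\le\eps^2/\delta$.
\end{proof}

\section{Existence of a Worst-Case Model}\label{s:exact}

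Let $\mathcal{D}$ be the set of $(t,x,\alpha)\in[0,T]\times\Rb^n\times U$ for which the function
\[
\Rb^d\ni e\mapsto V\big(t,x+\sigma(t,x,\alpha)e\big)
\]
is differentiable at $e=0$. We denote its gradient there by $\nabla^\sigma V(t,x,\alpha)$, and set $\nabla^\sigma V=0$ outside $\mathcal{D}$. The set $\mathcal{D}$ and the function $\nabla^\sigma V$ are Borel, and $|\nabla^\sigma V|\le KM$.

Fix an initial point $(t,x)\in[0,T]\times\Rb^n$ and a control $u$. Inside time integrals and norms, functions are evaluated at $(s,X_s,u_s)$. The constants below do not depend on $(t,x,u)$.

\begin{lemma}\label{l:conv}
There is a process $Z$ such that, whenever $0<\eps^2\le\delta\le\eps\le\eps_0$,
\[
\big\|\sigma^\top D\widehat V_{\delta,\eps}-Z\big\|^2\le N\eps,\qquad\Eb\int_t^TS_{\delta,\eps}\dd s\le N\eps .
\]
\end{lemma}

\begin{proof}
For these parameters, \eqref{key} implies $\Lb^\alpha w\ge S_{\delta,\eps}/(4\eps)-N$. By It\^o's formula and \eqref{reg},
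\[
\Eb\int_t^T\Lb^{u_s}w\dd s=\Eb\,w(T,X_T)-w(t,x)\le N .
\]
These two inequalities prove the second estimate, and also $\Eb\int_t^T|\Lb^{u_s}w|\dd s\le N$.

We now use a standard estimate for uniformly close semimartingales (cf.\ \cite{BP}). Let $w'$ correspond to another such pair $(\delta',\eps')$, with $\eps'\le\eps$. Then $|w-w'|\le N\eps$, and It\^o's formula for $(w-w')^2$ gives
\[
\big\|\sigma^\top D(w-w')\big\|^2\le N\eps^2+N\eps\,\Eb\int_t^T\big(|\Lb^{u_s}w|+|\Lb^{u_s}w'|\big)\dd s\le N\eps .
\]
The processes $\sigma^\top Dw'$ therefore have a limit $Z$ as $\eps'\downarrow0$, and the first estimate follows.
\end{proof}

The choice $\delta=\eps^2$ will identify $Z$, and the choice $\delta=\eps$ will give a decomposition of $V(s,X_s)$. Such a decomposition with an unspecified integrand is an instance of Peng's nonlinear Doob--Meyer theorem \cite{Pe99}. The point here is that one function supplies the integrand for all controls.

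\begin{theorem}\label{t:chain}
Let Assumptions \ref{a:g} and \ref{a:data} hold. For every $(t,x)\in[0,T]\times\Rb^n$ and every control $u$, we have $(s,X_s,u_s)\in\mathcal{D}$ for $\mathrm{d}s\otimes\mathrm{d}\Pb$-almost all $(s,\omega)$. With $Z_s=\nabla^\sigma V(s,X_s,u_s)$, the process
\begin{equation}\label{R}
R_r=V(r,X_r)-V(t,x)+\int_t^r\big[c+g(s,Z_s)\big]\dd s-\int_t^rZ_s\cdot\mathrm{d}W_s,\qquad r\in[t,T],
\end{equation}
is almost surely nondecreasing, and $\Eb R_T^2\le N$.
\end{theorem}

\begin{proof}
Let $Z$ be the process of Lemma \ref{l:conv}. We show that it has the stated form.

\emph{Step 1:} Take $\delta=\eps^2$, $r=\eps/(4K)$, and $0<\kappa\le1/4$. In this step $(t,x,\alpha)$ is an arbitrary point, $\sigma=\sigma(t,x,\alpha)$, and $z$ is as in \S\ref{s:moll}. If $|e|\le r$, then for almost all $(s,y)$
\[
\Vt(s,y+\sigma e)-\Vt(s,y)-\langle z\rangle\cdot e=\int_0^1\big(z(s,y+\tau\sigma e)-\langle z\rangle\big)\cdot e\dd\tau .
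\]
We average this identity with respect to the uniform distribution on $Q_{\kappa\eps}(t,x)$. The points $y+\tau\sigma e$ stay within $\eps/2$ of $x$, where $k\ge\eps^{-n-2}/N$. By the Cauchy--Schwarz inequality, the average of the right-hand side has absolute value at most $Nr\kappa^{-(n+2)/2}S_{\delta,\eps}^{1/2}$. On the left-hand side, replacing $\Vt$ by $V$ and $(s,y)$ by $(t,x)$ causes an error of at most $N(\eps^2+\kappa\eps)$. Consequently,
\begin{equation}\label{taylor}
\sup_{|e|\le r}\frac{\big|V(t,x+\sigma e)-V(t,x)-\sigma^\top Dw(t,x)\cdot e\big|}{r}\le N\Big(\eps+\kappa+\kappa^{-\frac{n+2}{2}}S_{\delta,\eps}(t,x,\alpha)^{\frac12}\Big).
\end{equation}

\emph{Step 2:} Consider the process
\[
\varDelta^r_s=\frac1r\sup_{|e|\le r}\big|V\big(s,X_s+\sigma(s,X_s,u_s)e\big)-V(s,X_s)-Z_s\cdot e\big| .
\]
We apply \eqref{taylor} at $(s,X_s,u_s)$ with $\kappa=\eps^{1/(n+4)}/4$. Lemma \ref{l:conv} gives
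\begin{equation}\label{rate}
\|\varDelta^r\|\le Nr^{1/(n+4)},\qquad0<r\le\eps_0/(4K).
\end{equation}
These bounds are square summable along $r=2^{-j}$, so $\varDelta^{2^{-j}}\to0$ almost everywhere. Since $\varDelta^{r'}\le2\varDelta^r$ for $r/2\le r'\le r$, we have $\varDelta^r\to0$ almost everywhere as $r\downarrow0$. This means that $(s,X_s,u_s)\in\mathcal{D}$ and $Z_s=\nabla^\sigma V(s,X_s,u_s)$ almost everywhere.

\emph{Step 3:} Take $\delta=\eps$. Since $\gamma_{\eps,\eps}\cdot\sigma^\top Dw\le g(s,\sigma^\top Dw)$, inequality \eqref{key} and It\^o's formula show that
\[
w(r,X_r)-w(t,x)+\int_t^r\big[c+g(s,\sigma^\top Dw)+N\eps\big]\dd s-\int_t^r\sigma^\top Dw\cdot\mathrm{d}W_s
\]
is nondecreasing in $r$. By Lemmas \ref{l:moll} and \ref{l:conv}, this process converges to $R$ as $\eps\downarrow0$, uniformly in $r$ in probability. Thus $R$ is nondecreasing. The moment bound follows from \eqref{reg} and the boundedness of $b$, $\sigma$, $c$, and $Z$.
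\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{t:exact}
Let Assumptions \ref{a:g} and \ref{a:data} hold, and let $\gamma^*$ be any Borel selection
\[
\gamma^*(t,x,\alpha)\in\partial g\big(t,\nabla^\sigma V(t,x,\alpha)\big),
\]
for example the one of least norm. Then $\gamma^*$ is a worst-case model. For every $\beta\in(0,1)$ there is a constant $N_\beta$, depending only on $(\beta,K,n,d,T)$, such that for all initial points and all controls
\begin{equation}\label{regret}
0\le J_{\gamma^*}-V\le J-V\le N_\beta\,(J_{\gamma^*}-V)^\beta .
\end{equation}
In particular, $J(t,x;\cdot)$ and $J_{\gamma^*}(t,x;\cdot)$ have the same minimizing sequences and the same, possibly empty, set of minimizers.
\end{theorem}

\begin{proof}
Formula \eqref{R} at $r=T$ reads
\[
\xi=V(t,x)+R_T+\int_t^TZ_s\cdot\mathrm{d}W_s-\int_t^Tg(s,Z_s)\dd s .
\]
Therefore, for every $\lambda\in\Lambda$,
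\begin{equation}\label{identity}
\Eb^\lambda[\xi]-V(t,x)=\Eb^\lambda[R_T]-\Eb^\lambda\int_t^T\big[g(s,Z_s)-\lambda_s\cdot Z_s\big]\dd s .
\end{equation}
The last integrand is nonnegative, and it vanishes for $\lambda^*_s=\gamma^*(s,X_s,u_s)$. Hence
\[
J_{\gamma^*}-V=\Eb^{\lambda^*}[R_T]\ge0,\qquad J-V\le\sup_{\lambda\in\Lambda}\Eb^\lambda[R_T].
\]
Together with $J_{\gamma^*}\le J$, this gives the first two inequalities in \eqref{regret}, and thus $V_{\gamma^*}=V$. With $G=\varGamma^\lambda/\varGamma^{\lambda^*}$, H\"older's inequality yields
\[
\Eb^\lambda[R_T]=\Eb^{\lambda^*}[GR_T]\le\big(\Eb^{\lambda^*}[R_T]\big)^\beta\,\big(\Eb^{\lambda^*}[G^{1/(1-\beta)}R_T]\big)^{1-\beta}.
\]
The last factor is at most $N_\beta$, by \eqref{mom} and $\Eb R_T^2\le N$. This proves the third inequality.
\end{proof}

The proofs of Lemma \ref{l:conv} and Theorem \ref{t:chain} do not require the filtration to be generated by $W$. The value $V_{\gamma^*}$ is therefore not lowered if all weak solutions of \eqref{model} are admitted.

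A nearly worst-case model can be computed from any uniform approximation of $V$, for instance from a discrete-time value function. No convergence of derivatives is needed.

\begin{corollary}
Let $V'$ be Borel with $|V'-V|\le\eta$ on $[0,T]\times\Rb^n$, and let $0<r\le\eps_0/(4K)$. Let $z'(t,x,\alpha)$ have the components $[V'(t,x+r\sigma_j)-V'(t,x)]/r$, where $\sigma_j$ are the columns of $\sigma(t,x,\alpha)$. Then every Borel selection $\gamma\in\partial g(t,z')$ satisfies
\[
0\le V-V_\gamma\le N\big(r^{1/(n+4)}+\eta/r\big).
\]
\end{corollary}

\begin{proof}
Along any controlled trajectory,
\[
g(s,Z_s)-\gamma\cdot Z_s\le2K|z'-Z_s|\le N(\varDelta^r_s+\eta/r).
\]
We insert this bound into \eqref{identity} and use $R_T\ge0$, \eqref{mom}, and \eqref{rate}.
\end{proof}

\section{Accuracy of Lipschitz Models}\label{s:lip}

\subsection{The Sharp Order for $g$-Evaluations}

The model $\gamma^*$ is in general discontinuous. We now determine what is lost by requiring the drift in \eqref{model} to be Lipschitz, like the original drift.

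\begin{theorem}\label{t:lip}
Let Assumptions \ref{a:g} and \ref{a:data} hold. For every $L\ge1$ there is an $L$-Lipschitz Markov model $\gamma$ such that
\[
0\le V(t,x)-V_\gamma(t,x)\le N/L\qquad\text{for all }(t,x)\in[0,T]\times\Rb^n,
\]
where $N$ depends only on $(K,n,d,T)$.
\end{theorem}

\begin{proof}
Let $w=\widehat V_{\eps,\eps}$ and $\gamma=\gamma_{\eps,\eps}$. For any control, It\^o's formula along \eqref{model} and inequality \eqref{key} give
\[
w(t,x)\le\Eb^\lambda\Big[\int_t^Tc\dd s+w(T,X_T)\Big]+N\eps .
\]
Since $|w-V|\le N\eps$, it follows that $V\le V_\gamma+N\eps$. By Lemma \ref{l:moll}, $\gamma$ is $(N_1/\eps)$-Lipschitz for a constant $N_1$ depending only on $(K,n,d,T)$. If $L\ge N_1/\eps_0$, we take $\eps=N_1/L$. For smaller $L$ the model $\Pi_t(0)$ suffices, because $V$ and $V_\gamma$ are both within $N$ of $\varPsi$.
\end{proof}

The order cannot be improved, even if regularity is required in the state only.

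\begin{proposition}\label{p:sharp}
Let $g$ satisfy Assumption \ref{a:g} and be nonlinear and independent of time. There are a constant $c_0>0$ and a problem satisfying Assumption \ref{a:data}, with $n=2$ and $T=1$, such that
\[
V(0,0)-V_\gamma(0,0)\ge c_0/L
\]
for every $L\ge1$ and every Markov model with Lipschitz constant $L$ in $x$. This problem has no worst-case model that is continuous in $x$.
\end{proposition}

\begin{proof}
Since $g$ is sublinear and not linear, $\nu=g(z_0)+g(-z_0)>0$ for some unit vector $z_0$. Let $U=[-1,1]$, let $\chi$ be the projection on $[-1,1]$, and take
\[
\mathrm{d}X^1_s=\chi(X^2_s)\,z_0\cdot\mathrm{d}W_s,\quad\mathrm{d}X^2_s=u_s\dd s,\quad c=-g\big(\chi(x_2)z_0\big),\quad\varPsi=x_1 .
\]
Start from the origin and put $Z_s=\chi(X^2_s)z_0$. Then $\xi=\int_0^1Z_s\cdot\mathrm{d}W_s-\int_0^1g(Z_s)\dd s$ has zero risk for every control, so $V(0,0)=0$. On the other hand,
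\[
J_\gamma(0,0;u)=\Eb^\lambda\int_0^1\big[\gamma(s,X_s,u_s)\cdot Z_s-g(Z_s)\big]\dd s,
\]
and the integrand is nonpositive.

For $0<a\le1/4$, let $u^\pm$ equal $\pm1$ on $[0,a)$ and $0$ afterwards, and let $\Eb^\pm$ be the corresponding expectations in the model $\gamma$. Then $Z_s=\pm az_0$ for $s\ge a$, and $\Eb^\pm|X_s|\le(K+2)a$. We drop the integral over $[0,a]$, compare $\gamma(s,X_s,0)$ with $\gamma(s,0,0)$, and add the two costs. The terms linear in $\gamma(s,0,0)$ cancel, and we obtain
\[
2V_\gamma(0,0)\le-\frac34a\nu+a\sum_\pm\Eb^\pm\int_a^1\big|\gamma(s,X_s,0)-\gamma(s,0,0)\big|\dd s .
\]
If $\gamma$ is continuous in $x$, the sum tends to $0$ with $a$, and hence $V_\gamma(0,0)<0$. If $\gamma$ has Lipschitz constant $L$ in $x$, the sum is at most $2(K+2)La$. Since $\nu\le2K$, we may take $a=\nu/(8(K+2)L)$. This gives the assertion with $c_0=\nu^2/(32(K+2))$.
\end{proof}

\subsection{A Characterization of $g$-Evaluations}

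More general coherent evaluations arise when the covariance of the noise is uncertain as well \cite{Pe19}. Let $\Theta$ be a nonempty compact convex set of pairs $(\lambda,a)$, where $\lambda\in\Rb^d$ and $a$ is a symmetric positive semidefinite $d\times d$ matrix. Nature chooses $(\lambda_s,a_s)\in\Theta$, and
\begin{equation}\label{game}
\mathrm{d}X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd B_s,\qquad\mathrm{d}B_s=\lambda_s\dd s+a_s^{1/2}\dd W_s .
\end{equation}
The risk-averse value $V_\Theta$ is the unique continuous viscosity solution of linear growth of
\begin{equation}\label{isaacs}
\partial_tv+\min_{\alpha\in U}\max_{(\lambda,a)\in\Theta}\Big\{c+(b+\sigma\lambda)\cdot Dv+\tfrac12\tr(\sigma a\sigma^\top D^2v)\Big\}=0,\qquad v(T,\cdot)=\varPsi .
\end{equation}
By \cite{FSo,BL}, this equation satisfies the comparison principle, and $V_\Theta(0,x)$ is the supremum of $\inf_u\Eb[\xi]$ over the nonanticipative strategies $u\mapsto(\lambda,a)$ of nature.

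A \emph{Lipschitz model} is now a continuous map $\theta=(\lambda,a):[0,T]\times\Rb^n\times U\to\Theta$ for which $\lambda$ and $a^{1/2}$ are Lipschitz in $(x,\alpha)$, uniformly in time. Let $V_\theta$ be the risk-neutral value of \eqref{game} with $(\lambda_s,a_s)=\theta(s,X_s,u_s)$. It is a subsolution of \eqref{isaacs}, so $V_\theta\le V_\Theta$.

\begin{theorem}\label{t:char}
For a nonempty compact convex set $\Theta$ as above, the following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] For every problem satisfying Assumption \ref{a:data}, $\sup_\theta V_\theta=V_\Theta$ pointwise, where $\theta$ ranges over the Lipschitz models.
\item[\textup{(ii)}] $\Theta=(\lambda_0+a_0^{1/2}A)\times\{a_0\}$ for some $\lambda_0$, $a_0$, and some compact convex set $A\subset\Rb^d$.
\end{itemize}
In case \textup{(ii)}, $V_\Theta$ is the value for the noise $\lambda_0s+a_0^{1/2}W_s$ and the $g$-evaluation with $g(z)=\max_{\gamma\in A}\gamma\cdot z$. If \textup{(ii)} fails, there is a problem with $n\le2$ in which $V_\Theta(0,0)>0$, while $V_\theta(0,0)=0$ for every Lipschitz model.
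\end{theorem}

\begin{proof}
\emph{Step 1:} Assume (ii). Then \eqref{isaacs} is the equation of Theorem \ref{t:hjb} with the coefficients $b+\sigma\lambda_0$ and $\sigma a_0^{1/2}$ and the stated driver. Let $\gamma_{\eps,\eps}$ be constructed for these data, and put $\theta=(\lambda_0+a_0^{1/2}\gamma_{\eps,\eps},a_0)$. As in the proof of Theorem \ref{t:lip}, It\^o's formula and \eqref{key} give $V_\theta\ge V_\Theta-O(\eps)$. This proves (i).

Assume from now on that (ii) fails. If $a\equiv a_0$ on $\Theta$, and if $e\cdot\lambda$ is constant on $\Theta$ for each $e\in\ker a_0$, then the drifts lie in a translate of the range of $a_0^{1/2}$, and (ii) holds. Hence there is a vector $e$ for which one of the following occurs:
\begin{itemize}
\item[(a)] $ae=0$ throughout $\Theta$, and $e\cdot\lambda$ is not constant on $\Theta$;
\item[(b)] $e^\top ae$ is not constant on $\Theta$.
\end{itemize}
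We scale $e$ so that $|e\cdot\lambda|\le2$ on $\Theta$. In both cases we take $T=2$, $U=[-1,1]$, $c=0$, and start at time $0$ from the origin.

\emph{Step 2:} In case (a), consider the scalar problem
\[
\mathrm{d}Y_s=2(1-s)_+u_s\dd s+(s-1)_+\,e\cdot\mathrm{d}B_s,\qquad\varPsi(y)=|y| .
\]
Here $e\cdot\mathrm{d}B_s=e\cdot\lambda_s\dd s$. Choose two drifts with $e\cdot\lambda_1\ne e\cdot\lambda_2$. After observing $Y_1$, nature can use the one which maximizes $|Y_1+e\cdot\lambda_i/2|$. Thus $V_\Theta(0,0)\ge|e\cdot(\lambda_1-\lambda_2)|/4$.

Given a Lipschitz model, solve $\dot y=(s-1)\,e\cdot\lambda(s,y,0)$ backwards from $y(2)=0$. Then $|y(1)|\le1$. The control equal to $y(1)$ on $[0,1)$ and to $0$ afterwards has zero cost.

\emph{Step 3:} In case (b), consider the hedging problem with the state $(X,Y)\in\Rb^2$,
\[
\mathrm{d}X_s=(s-1)_+\,e\cdot\mathrm{d}B_s,\qquad\mathrm{d}Y_s=2(1-s)_+u_s\dd s+u_s\dd X_s,\qquad\varPsi(x,y)=|\cos x-y| .
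\]
By convexity, $\Theta$ contains points $(\lambda_i,a_i)$, $i=1,2$, for which the numbers $\nu_i=e^\top a_ie$ are positive and distinct. Put $m_i=\exp(-\nu_i/6)$ and $\mu=|m_1-m_2|/2$. At time $1$, nature picks the first $i$ with $|m_i-Y_1|\ge\mu$, and uses $(\lambda_i,a_i)$ on $[1,2]$. Let
\[
G=\exp\big(-\kappa_i\cdot(W_2-W_1)-|\kappa_i|^2/2\big),\qquad\kappa_i=(e\cdot\lambda_i)\,a_i^{1/2}e/\nu_i .
\]
Under the measure with density $G$, conditionally on the past $\mathcal{F}_1$, the variable $X_2$ is centered Gaussian with variance $\nu_i/3$, and $Y$ is a martingale on $[1,2]$. Hence $\Eb[G(\cos X_2-Y_2)\,|\,\mathcal{F}_1]=m_i-Y_1$, and
\[
\mu\le\Eb[G\xi]\le\big(\Eb[\xi]\big)^{1/2}\big(\Eb[G^2\xi]\big)^{1/2}.
\]
The last factor is bounded uniformly in $u$. Therefore $V_\Theta(0,0)>0$.

\emph{Step 4:} It remains to show that the problem of Step 3 has value zero in every Lipschitz model. We use replication through a quasilinear equation, as in \cite{CM}. On $[1,2]$ the system is
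\[
\mathrm{d}X_s=f(s,X_s,Y_s,u_s)\dd s+v(s,X_s,Y_s,u_s)\cdot\mathrm{d}W_s,\qquad\mathrm{d}Y_s=u_s\dd X_s,
\]
with $f=(s-1)\,e\cdot\lambda$ and $v=(s-1)a^{1/2}e$. Extend $v$ to $\Rb^4$ by projecting $s$ on $[1,2]$ and $\alpha$ on $U$. Mollify it at scale $\eta>0$ and add $\eta e$; call the result $v_\eta$. Since $e\cdot v\ge0$, we have $|v_\eta|\ge\eta|e|$. The function $\nu=|v_\eta|^2$ is smooth, bounded together with its derivatives, and bounded away from zero. For such $\nu$, the problem
\[
\phi_s+\tfrac12\nu(s,x,\phi,\phi_x)\,\phi_{xx}=0\quad\text{on }[1,2]\times\Rb,\qquad\phi(2,x)=\cos x,
\]
has a bounded solution in $\mathcal{C}^{1,2}_{\rm b}$ with H\"older continuous derivatives. This is \cite[Theorem V.8.1]{LSU}, applied to the divergence form of the equation with the flux $\frac12\int_0^p\nu(s,x,\phi,p')\dd p'$. By interior regularity, $\phi$ is smooth for $1<s<2$.

The maximum principle gives $|\phi|\le1$. The derivative $p=\phi_x$ solves $p_s+\frac12\bar\nu p_{xx}+\frac12\bar\nu_xp_x=0$, where $\bar\nu(s,x)=\nu(s,x,\phi,\phi_x)$ and $\bar\nu_x$ are bounded. Hence $|\phi_x|\le1$ as well.

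Replace $v$ by $v_\eta$ in the system. On $[0,1)$ use the constant control $\phi(1,0)$, so that $X_1=0$ and $Y_1=\phi(1,0)$. On $[1,2]$ substitute $Y_s=\phi(s,X_s)$ and $u_s=\phi_x(s,X_s)$ into the equation for $X$. Its coefficients are then Lipschitz, so it has a strong solution. By It\^o's formula $\mathrm{d}Y_s=u_s\dd X_s$, and $Y_2=\cos X_2$. We have found a control $u^\eta$ with zero cost in the modified system; denote its trajectory by $(X^\eta,Y^\eta)$.

Now use the same process $u^\eta$ in the system with $v$. By Gronwall's lemma, its expected cost is at most
\[
C\Big(\Eb\int_1^2|v_\eta-v|^2(s,X^\eta_s,Y^\eta_s,u^\eta_s)\dd s\Big)^{1/2},
\]
where $C$ depends on the model but not on $\eta$. This tends to zero as $\eta\downarrow0$, because $v_\eta\to v$ boundedly and locally uniformly, and the second moments of $(X^\eta,Y^\eta)$ are uniformly bounded. Thus $V_\theta(0,0)=0$.
\end{proof}

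\end{document}
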